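# A Sharp Comparison of Composite Likelihood Estimators at Every Accuracy and Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarser composite likelihood is known to have smaller asymptotic variance than a finer one, provided one of the two has a single component. We remove this proviso and find the exact price of doing so. For two distinct block designs, the worst-case ratio of asymptotic variances over all exponential families equals $\frac14(1+w^{-1/2})^2$, where $w$ is the weight the first design puts on blocks that contain every block of the second. We also extend the comparison from variances to sample complexities, uniformly in the accuracy and the confidence level. There the optimal factor is $1/w$. Both factors equal one in the previously known cases.

## 1. Introduction

Models for structured data are often fitted by maximizing a sum of conditional log-likelihoods, either because only the outputs matter or because the normalizing constant is out of reach. Discriminative training, pseudolikelihood (Besag, 1975), multi-conditional learning (McCallum et al., 2006) and masked prediction are all composite likelihoods (Lindsay, 1988). To choose among them, one needs to know how much more data one may require than another.

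The basic result is Theorem 3 of Liang and Jordan (2008, revised 2010). In a well-specified exponential family, coarser components give smaller asymptotic variance if one of the two estimators has only one component. Li et al. (2024) proved a related ordering by mask size when each example receives a single random mask, an instance of the stochastic composite likelihood of Dillon and Lebanon (2010). Neither result applies when both estimators use several components per example, and Xu et al. (2016) show that more or larger components can then reduce efficiency.

These results also concern only typical errors, whereas a guarantee at high confidence depends on the tails. Maximum likelihood has optimal error exponents in convex exponential families (Kester & Kallenberg, 1986), and large deviation principles are available for M-estimators (Arcones, 2006). We know of no earlier ordering of the tails of two general composite likelihood estimators.

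Our analysis leads to three conclusions.

1. Any two nested estimators can be compared, with an optimal constant determined by their component corrections (Theorem 1). The constant is one when either correction vanishes, which recovers the theorem of Liang and Jordan.
2. For block designs, nested or not, the worst-case variance ratio has a closed form that depends on a single weight $w$ (Theorem 2).
3. Sample complexities can be compared at all accuracies and confidence levels at once, with optimal factor $1/w$ (Theorem 3). Under the hypotheses of Liang and Jordan, the coarser estimator is therefore no worse on the central, moderate and large deviation scales alike.

## 2. Exponential Family Estimators

Let $p_\theta(z)=\exp\{\phi(z)^\top\theta-A(\theta)\}$ be an exponential family on a standard Borel space $\mathcal Z$, with open natural parameter space $\Theta\subset\mathbb R^d$. The data are i.i.d. from a member $p^*$ of the family. After a translation and a change of base measure, the true parameter is $0$ and the base measure is $p^*$. We write $v^\otimes=vv^\top$, and $\hat{\mathbb E}$ for the average over $n$ data points.

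### 2.1. Composite Likelihood Estimators

We use the framework of Liang and Jordan. A *component* $r$ is a partitioning of $\mathcal Z$ into the level sets of a statistic, and $r(z)$ is the cell containing $z$. We write $r\supset r'$ if $r$ is coarser, meaning that its statistic is a measurable function of that of $r'$.

An estimator is specified by a discrete random component $R$, independent of $Z$. Conditioning on $S=R(Z)$ means conditioning on both the component and the cell. The estimate $\hat\theta$ maximizes $\hat{\mathbb E}m_\theta$, where

$$m_\theta(z)=\phi(z)^\top\theta-\mathbb E_RA(\theta;R(z)),\qquad A(\theta;S)=\log\mathbb E(e^{\phi^\top\theta}\mid S).$$

This is the composite log-likelihood, normalized so that $m_0=0$. Table 1 lists the associated quantities.

| Symbol | Meaning |
|---|---|
| $\psi=\phi-\mathbb E(\phi\mid S)$ | score of one component |
| $U=\mathbb E(\psi\mid Z)=\dot m_0$ | composite score |
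| $\Gamma=\mathbb E\psi^\otimes=\mathbb E(U\phi^\top)$ | sensitivity |
| $V=\mathbb EU^\otimes$ | variability |
| $C=\Gamma-V\succeq0$ | component correction, zero if $R$ is constant |
| $\Sigma=\Gamma^{-1}V\Gamma^{-1}$ | asymptotic variance of $\hat\theta$ |

*Table 1.* Notation. Subscripts $1,2$ distinguish the estimators being compared.

We always assume $\Gamma\succ0$, which says that the components identify the parameter. Since $\Gamma=\mathbb E(U\phi^\top)$, it follows that $V\succ0$.

**Definition 1** (Coverage). *Estimator 1 covers estimator 2 with weight $w$ if there is a fixed partitioning $r$ such that $r\supset R_2$ always and $P(R_1\supset r)=w$.*

Liang and Jordan assume that $R_1\supset R_2$ and that one of the two is constant. This gives $w=1$.

**Definition 2** (Block design). *Let $z$ have finitely many coordinates. A block is a nonempty set of coordinates, and its component conditions on the remaining ones. A block design is a distribution over blocks such that no block in its support contains another.*

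The generative estimator has the single block $(x,y)$, and the fully discriminative estimator has the single block $y$. The pseudolikelihood estimator has the blocks $y_i$. Any distribution over masks of a fixed size is a block design.

### 2.2. Prediction and Evaluation

We measure error by a convex function $\ell$ on $\Theta$ with $\ell(\theta)=\frac12\theta^\top H\theta+o(|\theta|^2)$ and $H\succ0$. The main example is the excess log-loss of $p_\theta(y\mid x)$. It equals $-\mathbb Em_\theta$ for the discriminative criterion, so by (1) below its $H$ is the discriminative sensitivity.

Fix $\epsilon_0>0$ such that $\{\ell\le\epsilon_0\}$ is a compact subset of $\Theta$. If $\Theta=\mathbb R^d$, every $\epsilon_0$ qualifies. An estimator *fails* at tolerance $\epsilon$ if $\hat{\mathbb E}m_\theta$ has no maximizer, or has one with $\ell>\epsilon$. Let $F(n,\epsilon)$ be the probability of failure. The *sample complexity* is

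$$N(\epsilon,\delta)=\min\{n:\ F(n',\epsilon)\le\delta\text{ for all }n'\ge n\}.$$

## 3. Asymptotic Analysis

Sections 3.1 and 3.2 study the failure probability of one estimator. Sections 3.3–3.5 compare estimators. The models that show our constants to be optimal are built in Section 4.

The following lemma supplies the integrability we need.

**Lemma 1** (Envelope). *For compact $K\subset\Theta$, let $G(z)=|\phi(z)|+\mathbb E_R\sup_{\theta\in K}|\dot A(\theta;R(z))|$. Then $\mathbb Ee^{sG}<\infty$ for some $s>0$.*

*Proof.* Place $K\cup\{0\}$ in the interior of a polytope with vertices $v\in\Theta$. The function $A(\cdot;S)$ is convex and vanishes at $0$. Hence $\sup_K|\dot A(\cdot;S)|\le c\max_vA(v;S)$, where $c$ depends only on $K$ and the polytope. Moreover, $\mathbb Ee^{\max_vA(v;S)}\le\sum_ve^{A(v)}$. Jensen's inequality handles the average over $R$, and $|\phi|$ has an exponential moment because $\Theta$ is open. □

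In particular, $m_\theta$ is almost surely concave and continuously differentiable, with $|\dot m_\theta|\le G$ on $K$.

### 3.1. Asymptotics of the Risk at Small Tolerances

When the tolerance shrinks, the asymptotic variance governs the failure probability. The proof is the usual convexity argument (Hjort & Pollard, 1993), run with exponential bounds.

**Proposition 1** (Small tolerances). *Let $\epsilon_n\to0$, and let $Q=\frac12\xi^\top H\xi$ with $\xi\sim\mathcal N(0,\Sigma)$.*

*(a) If $n\epsilon_n\to x\in(0,\infty)$, then $F(n,\epsilon_n)\to P(Q>x)$.*

*(b) If $n\epsilon_n\to\infty$, then $-\log F(n,\epsilon_n)/(n\epsilon_n)\to1/\lambda_{\max}(H\Sigma)$.*

*Proof.* Put $a=\sqrt{\epsilon_n}$. Call a sequence of events *negligible* if, for every $s>0$, its probability is eventually at most $e^{-sna^2}$. For fixed $h$, let

$$\Delta=m_{ah}-ah^\top U=-\mathbb E_R\log\mathbb E(e^{ah^\top\psi}\mid S).$$

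The logarithm lies between $0$ and $a^2\mathbb E[(h^\top\psi)^2e^{a|h^\top\psi|}\mid S]$. Dominated convergence therefore gives

$$\mathbb E\Delta=-\tfrac12a^2h^\top\Gamma h+o(a^2).\tag{1}$$

Also $|\Delta|\le2a|h|G$, and $\Delta/a\to0$ almost surely. A second use of dominated convergence gives $\log\mathbb Ee^{s\Delta}=s\mathbb E\Delta+o(a^2)$ for every real $s$. By Chernoff's bound, the event $|a^{-2}\hat{\mathbb E}\Delta+\frac12h^\top\Gamma h|>\eta$ is negligible for each $\eta>0$.

The function $a^{-2}\hat{\mathbb E}\Delta$ is concave in $h$. Concave functions that converge on a dense set converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). So sufficient closeness at finitely many points implies uniform closeness on a given ball.

Set $T=\Gamma^{-1}\hat{\mathbb E}U/a$. Outside a negligible event, $a^{-2}\hat{\mathbb E}m_{ah}$ is then as close as we like to $h^\top\Gamma T-\frac12h^\top\Gamma h$ on the ball $|h|\le b+1$. If $|T|\le b$, concavity forces a maximizing $h$ to exist and all maximizers to be close to $T$. Thus, for each $\eta>0$ and all large $b$, up to negligible events,

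$$\{\tfrac12T^\top HT>1+\eta,\ |T|<b\}\subset\{\text{failure}\}\subset\{\tfrac12T^\top HT\ge1-\eta\}.$$

Part (a) now follows from the central limit theorem.

For (b), we use the moderate deviation theorem for centered i.i.d. vectors with an exponential moment and nonsingular covariance (Dembo & Zeitouni, 1998, Theorem 3.7.1). It says that $T$ satisfies a large deviation principle with speed $na^2$ and rate $\frac12h^\top\Sigma^{-1}h$. The minimum of this rate over $\frac12h^\top Hh\ge1$ is $1/\lambda_{\max}(H\Sigma)$. □

### 3.2. Asymptotics of the Risk at Fixed Tolerances

At a fixed tolerance we need a nonlocal replacement for $\Gamma$. For a partitioning $r$, define

$$Y_{\theta,r}=\theta^\top\big(\phi-\dot A(\theta;r(Z))\big),\qquad J_r(\theta)=-\log\mathbb Ee^{Y_{\theta,r}}.$$

Conditioning on the cell shows that

$$J_r(\theta)=-\log\mathbb E\exp\big\{-\mathrm{KL}\big(p_\theta(\cdot\mid r(Z))\,\|\,p^*(\cdot\mid r(Z))\big)\big\}.\tag{2}$$

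Hence $J_r\ge0$. If $r$ has positive definite sensitivity, then $J_r(\theta)>0$ for $\theta\neq0$. Both $J_r$ and $\mathbb E_RJ_R$ are finite and continuous, by the bound $J_r\le-\mathbb EY_{\theta,r}$, Lemma 1 and dominated convergence.

We will use the following fact twice. If $\mathrm{KL}(q\|p^*)<\infty$, then the envelopes of Lemma 1 are $q$-integrable, because $uv\le u\log u-u+e^v$.

**Lemma 2** (Tilting). *Let $dq/dp^*=\exp\{Y_{\theta,r}+J_r(\theta)\}$. Then $\mathrm{KL}(q\|p^*)=J_r(\theta)$. If $r\supset r'$, then $\mathbb E_q[\phi-\dot A(\theta;r'(Z))]=0$ and $J_r(\theta)\ge J_{r'}(\theta)$.*

*Proof.* On each cell of $r$, the density of $q$ is proportional to $e^{\phi^\top\theta}$. So $q$ and $p_\theta$ have the same conditional distributions given $r$, and also given $r'$. In particular, $Y_{\theta,r}$ has conditional mean zero under $q$. Its negative part is $q$-integrable because $-ye^y\le1$. Thus $\mathbb E_qY_{\theta,r}=0$, which gives the divergence.

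The mean-zero identity follows by conditioning on $r'(Z)$. Finally, Jensen's inequality gives

$$e^{-J_{r'}}=\mathbb E_q\exp\{Y_{\theta,r'}-Y_{\theta,r}-J_r\}\ge e^{-J_r}.\qquad\square$$

The next lemma is the change-of-measure argument of Bahadur (1960).

**Lemma 3** (Change of measure). *Let $q$ be equivalent to $p^*$ with $\mathrm{KL}(q\|p^*)<\infty$, and suppose $\mathbb E_q\dot m_\theta=0$. If $\epsilon_n\to\epsilon<\ell(\theta)$, then $\limsup-\frac1n\log F(n,\epsilon_n)\le\mathrm{KL}(q\|p^*)$.*

*Proof.* Fix $h\ne0$. Since $\Gamma\succ0$, with positive probability $h^\top\phi$ is nondegenerate given $S$, and $A(\cdot;S)$ is then strictly convex in direction $h$. This event also has positive probability under $q$. So the population criterion under $q$ is strictly concave, and $\theta$ is its unique maximizer.

By the law of large numbers and concavity, the empirical maximizers converge to $\theta$ under $q$. Therefore, with $q$-probability tending to one, the estimator fails and the log-likelihood ratio of the sample is at most $n(\mathrm{KL}(q\|p^*)+\eta)$. This event has $p^*$-probability at least $(1-o(1))e^{-n(\mathrm{KL}(q\|p^*)+\eta)}$. Let $\eta\downarrow0$. □

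**Proposition 2** (Fixed tolerances). *Let $\epsilon_n\le\epsilon_0$ and $\epsilon_n\to\epsilon>0$. If $r\supset R$ always, then*

$$\min_{\ell(\theta)=\epsilon}\mathbb E_RJ_R(\theta)\le\liminf\frac{-\log F(n,\epsilon_n)}n\le\limsup\frac{-\log F(n,\epsilon_n)}n\le\min_{\ell(\theta)=\epsilon}J_r(\theta).$$

For an estimator with one component, the two ends agree, so we obtain its exact error exponent.

*Proof.* For the last inequality, let $\theta$ attain the minimum. Convexity gives $\ell((1+\eta)\theta)>\epsilon$ for small $\eta>0$. Apply Lemmas 2 and 3 at $(1+\eta)\theta$ and let $\eta\downarrow0$.

For the first inequality, put $Y_\theta=\theta^\top\dot m_\theta=\mathbb E_RY_{\theta,R}$ and $\bar J=\mathbb E_RJ_R$. Jensen's inequality, applied to $Y_{\theta,R}+J_R(\theta)$, yields $\mathbb Ee^{Y_\theta}\le e^{-\bar J(\theta)}$.

Suppose $\hat{\mathbb E}Y_\theta<0$ on the whole level set $\{\ell=\epsilon_n\}$. Then the concave criterion strictly decreases along every ray from $0$ once the ray leaves the compact set $\{\ell\le\epsilon_n\}$, so the estimator does not fail. Failure therefore implies $\hat{\mathbb E}Y_\theta\ge0$ somewhere on this level set.

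Fix $b\in(0,1)$, $\eta>0$, and $\theta$ with $\ell(\theta)=\epsilon$. For $|\theta'-\theta|<\zeta$, concavity and Lemma 1 give

$$Y_{\theta'}\le m_{\theta'}\le m_\theta+\zeta G.$$

Jensen's inequality gives $\mathbb Ee^{m_\theta}\le1$. By Hölder's inequality, $e^{b(m_\theta+\zeta G)}$ is then integrable for small $\zeta$. By dominated convergence, we can choose $\zeta$ so that

$$\mathbb E\exp\Big\{b\sup_{|\theta'-\theta|<\zeta}Y_{\theta'}\Big\}\le e^{-b\bar J(\theta)+\eta}.$$

Finitely many such balls cover $\{\ell=\epsilon\}$. By compactness, they also cover $\{\ell=\epsilon_n\}$ for large $n$. Apply Chernoff's bound on each ball and sum. Then let $\eta\downarrow0$ and $b\uparrow1$. □

### 3.3. Comparing Asymptotic Variances

Our first comparison places no restriction on the number of components.

**Theorem 1** (Relative efficiency of nested estimators). *Suppose $R_1\supset R_2$ under some coupling, and $C_k\preceq(\sin^2\alpha_k)\Gamma_k$ with $\alpha_k\in[0,\pi/2)$ for $k=1,2$. Put $\alpha=\min(\alpha_1,\alpha_2/2)$. Then*

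$$\Sigma_1\preceq\rho^2\,\Sigma_2,\qquad\rho=\frac12+\frac{\cos(\alpha_2-2\alpha)}{2\cos\alpha_2}.\tag{3}$$

*For every pair $(\alpha_1,\alpha_2)$, this constant is the smallest possible.*

Such angles always exist, since $V_k\succ0$. If either estimator has one component, its angle can be taken to be zero, and then $\rho=1$.

*Proof.* Work in $L^2$ of $(Z,R_1,R_2)$, and let $\Pi=\mathbb E(\cdot\mid Z)$. Given the two components, $\psi_1-\psi_2$ is constant on the cells of $R_2$, while $\psi_2$ has mean zero on them. Hence $\mathbb E(\psi_1\psi_2^\top)=\Gamma_2$.

Fix $c\ne0$ and set $u_k=c^\top\Gamma_k^{-1}\psi_k$. Then

$$\langle u_1,u_2\rangle=c^\top\Gamma_1^{-1}c=\|u_1\|^2,\qquad\|\Pi u_k\|^2=c^\top\Sigma_kc.$$

Define $\beta_k$ by $\|\Pi u_k\|=\|u_k\|\cos\beta_k$. The hypothesis on $C_k$ gives $0\le\beta_k\le\alpha_k$. Apply the Cauchy–Schwarz inequality separately in the range of $\Pi$ and in its orthogonal complement:

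$$\|u_1\|^2=\langle u_1,u_2\rangle\le\|u_1\|\,\|u_2\|\cos(\beta_2-\beta_1).\tag{4}$$

Consequently,

$$\Big(\frac{c^\top\Sigma_1c}{c^\top\Sigma_2c}\Big)^{1/2}\le\frac{\cos\beta_1\cos(\beta_2-\beta_1)}{\cos\beta_2}=\cos^2\beta_1+\sin\beta_1\cos\beta_1\tan\beta_2.\tag{5}$$

The right side is nondecreasing in $\beta_2$. At $\beta_2=\alpha_2$ it equals $\frac12+\cos(\alpha_2-2\beta_1)/(2\cos\alpha_2)$. Over $\beta_1\in[0,\alpha_1]$, this is largest at $\beta_1=\alpha$. Optimality is proved in Section 4.1. □

The angles depend on the model. The next theorem depends only on the two designs, and it does not require them to be nested.

**Theorem 2** (Exact worst-case relative efficiency).

*(1) If estimator 1 covers estimator 2 with weight $w>0$, then*

$$\Sigma_1\preceq\tfrac14\big(1+w^{-1/2}\big)^2\,\Sigma_2.\tag{6}$$

*(2) Let $P_1\ne P_2$ be any two block designs. Let $W$ be the union of the blocks of $P_2$, and let $w$ be the total weight that $P_1$ gives to blocks containing $W$. Then*

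$$\sup\lambda_{\max}(\Sigma_2^{-1}\Sigma_1)=\tfrac14\big(1+w^{-1/2}\big)^2,$$

*where the supremum is over all exponential families and the right side is $\infty$ if $w=0$. The supremum is approached by one-parameter families with full support on finite alphabets.*

Thus the worst case depends on the second design only through the union of its blocks. It is also unaffected by how the first design spends its remaining weight $1-w$.

*Proof.* Let $r$ be as in Definition 1. Its sensitivity satisfies $\Gamma_r\succeq\Gamma_2\succ0$ by the law of total variance. Theorem 1 with $\alpha_1=0$, applied to $r\supset R_2$, gives $\Gamma_r^{-1}\preceq\Sigma_2$.

Let $R'$ equal $r$ when $R_1\supset r$, and the partitioning into singletons otherwise. Then $R_1\supset R'$, $\Gamma'=w\Gamma_r$ and $V'=w^2\Gamma_r$. So $\Sigma'=\Gamma_r^{-1}$, and Theorem 1 applies to $(R_1,R')$ with $\cos\alpha_2=\sqrt w$. In that application $\rho\le\frac12(1+w^{-1/2})$, which proves (6).

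The upper bound in (2) follows by taking $r$ to be the component of the block $W$. The lower bound is proved in Section 4.2. □

### 3.4. Comparing Sample Complexities

A variance comparison describes what happens when $\epsilon\to0$ with $\delta$ fixed. The following theorem allows $\epsilon$ and $\delta$ to vary in any way.

**Theorem 3** (Relative efficiency at every accuracy and confidence). *Suppose estimator 1 covers estimator 2 with weight $w>0$. For each $\kappa>1/w$ there is $n_0<\infty$ such that*

$$N_1(\epsilon,\delta)\le\kappa N_2(\epsilon,\delta)+n_0\quad\text{for all }\epsilon\in(0,\epsilon_0],\ \delta\in(0,\tfrac12].\tag{7}$$

*For every $w\in(0,1]$ and $\kappa<1/w$, there is an example, with $\ell$ the excess log-loss, in which (7) fails for all $n_0$.*

*Proof.* Let $Q_k$ be as in Proposition 1, and choose $\gamma>0$ with $P(Q_2>\gamma)>\frac12$. We claim that, for some $n_1$,

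$$F_1(n',\epsilon)\le F_2(n,\epsilon)\quad\text{whenever }n\ge n_1,\ n'\ge\kappa n,\ \gamma/n\le\epsilon\le\epsilon_0.\tag{8}$$

If not, there is a sequence of violations with $n\to\infty$. Pass to a subsequence along which $\epsilon$, $n\epsilon$ and $n'\epsilon$ converge in $[0,\infty]$.

By (6), $\Sigma_1\preceq\Sigma_2/w$. So each ordered eigenvalue of $H\Sigma_1$ is at most $1/w$ times the corresponding eigenvalue of $H\Sigma_2$. Since $2Q_k$ is a sum of independent $\chi_1^2$ variables weighted by these eigenvalues, $Q_1$ is stochastically at most $Q_2/w$. There are three cases.

*Case 1: $n\epsilon\to x<\infty$.* Here $x\ge\gamma$, and Proposition 1 gives

$$\limsup F_1(n',\epsilon)\le P(Q_2>\kappa wx)<P(Q_2>x)=\lim F_2(n,\epsilon).$$

*Case 2: $n\epsilon\to\infty$ and $\epsilon\to0$.* Proposition 1 gives

$$\liminf\frac{\log F_1(n',\epsilon)}{\log F_2(n,\epsilon)}\ge\kappa w>1.$$

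*Case 3: $\epsilon\to\epsilon_*>0$.* Take $r$ from Definition 1, and let $J_*=\min_{\ell=\epsilon_*}J_r>0$. Lemma 2 and the nonnegativity of $J$ give $\mathbb E_{R_1}J_{R_1}\ge wJ_r$. By Proposition 2,

$$F_1(n',\epsilon)\le e^{-n(\kappa wJ_*-o(1))},\qquad F_2(n,\epsilon)\ge e^{-n(J_*+o(1))}.$$

Each case contradicts the violations, so (8) holds.

By Proposition 1, we may enlarge $n_1$ so that $F_2(n,\gamma/n)>\frac12$ for $n\ge n_1$. Given $(\epsilon,\delta)$, put $n=\max\{N_2(\epsilon,\delta),n_1\}$. Then $F_2(n,\epsilon)\le\delta\le\frac12$, which forces $\epsilon\ge\gamma/n$. Now (8) gives $N_1(\epsilon,\delta)\le\lceil\kappa n\rceil$, and (7) follows. Optimality is proved in Section 4.1. □

For $w<1$, the factor $1/w$ is strictly larger than the factor in (6). The worst case in the tails is therefore worse than any variance calculation can reveal.

### 3.5. Comparing Estimators

We now specialize to familiar estimators. Subscripts $\mathrm g,\mathrm d,\mathrm p$ denote the generative, fully discriminative and pseudolikelihood estimators.

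**Corollary 1** (Generative, discriminative and pseudolikelihood). *For each $\kappa>1$ there is $n_0$ such that $N_{\mathrm g}\le\kappa N_{\mathrm d}+n_0$ and $N_{\mathrm d}\le\kappa N_{\mathrm p}+n_0$ for all $\epsilon\le\epsilon_0$ and $\delta\le\frac12$. The discriminative error exponent at tolerance $\epsilon$ is*

$$\min_{\ell(\theta)=\epsilon}-\log\mathbb E\exp\big\{-\mathrm{KL}\big(p_\theta(\cdot\mid X)\,\|\,p^*(\cdot\mid X)\big)\big\}.$$

*Proof.* Apply Theorem 3 with $w=1$, and Proposition 2 with (2). □

**Example.** Multi-conditional learning with criterion $\frac12\log p_\theta(y\mid x)+\frac12\log p_\theta(x\mid y)$ is a block design. By Theorem 2, its worst-case variance relative to discriminative training is exactly $(3+2\sqrt2)/4\approx1.457$. The same number is exact relative to pseudolikelihood on $y$.

In masked prediction, components are sampled rather than summed. Suppose each example receives $t$ independent draws of $R$, and their log-likelihoods are averaged. If we append the draws to the outcome, this is a composite likelihood with $t$ components, each of which conditions on the draws. Its asymptotic variance is $\Sigma^{(t)}=\Gamma^{-1}(V+C/t)\Gamma^{-1}$.

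**Corollary 2** (Sampled components). *If $R_1\supset R_2$ under some coupling, then*

$$\Sigma_1^{(t)}\preceq\frac{(t+1)^2}{4t}\,\Sigma_2^{(t)},$$

*and the constant is optimal for each $t$. When $t=1$, (7) also holds for every $\kappa>1$.*

For uniformly random masks, the variance statement at $t=1$ is due to Li et al. (2024).

*Proof.* In the notation of the proof of Theorem 1, $t\,c^\top\Sigma_k^{(t)}c=\|u_k\|^2(t\cos^2\beta_k+\sin^2\beta_k)$. By (4), Cauchy–Schwarz and the arithmetic-geometric mean inequality,

$$\begin{aligned}\frac{c^\top\Sigma_1^{(t)}c}{c^\top\Sigma_2^{(t)}c}&\le\cos^2(\beta_2-\beta_1)\,\frac{t\cos^2\beta_1+\sin^2\beta_1}{t\cos^2\beta_2+\sin^2\beta_2}\\&\le\frac{(\cos^2\beta_1+t\sin^2\beta_1)(t\cos^2\beta_1+\sin^2\beta_1)}t\le\frac{(t+1)^2}{4t}.\end{aligned}$$

The last two inequalities are equalities at $\beta_1=\pi/4$ and $\tan\beta_2=t$. Section 4.1 approaches equality in (4) at these angles.

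When $t=1$, append the coupled pair $(R_1,R_2)$ to the outcome. The two estimators then have one component each and are nested, so Theorem 3 applies with $w=1$. □

## 4. Extremal Models

This section proves the optimality claims. A model with six outcomes handles Theorems 1 and 3 and Corollary 2 (Section 4.1). A construction adapted to the two designs handles Theorem 2 (Section 4.2). Throughout, $d=1$ and $\bar w=1-w$.

### 4.1. A Simple Model with a Rare Output

Let $x\in\{\pm1\}$ and $y\in\{0,1,2\}$. Give $(x,y)$ unnormalized mass $\mu$ if $y=0$, and mass $1$ otherwise. Set

$$\phi(x,0)=0,\qquad\phi(x,1)=-x,\qquad\phi(x,2)=-\tau x.$$

For each $x$, the component $r_a$ merges $(x,0)$ with $(x,1)$, and $r_b$ merges $(x,0)$ with $(x,2)$. All other cells are singletons. Estimator 1 uses $r_a$ and $r_b$ with weights $w$ and $\bar w$. Estimator 2 replaces $r_b$ by the partitioning into singletons. The estimators are nested, and the first covers the second with weight $w$.

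With $g=\mu/((1+\mu)(2+\mu))$, direct calculation gives $\Gamma_2=gw$, $V_2=gw^2$, and

$$\Gamma_1=g(w+\bar w\tau^2),\qquad V_1=g\Big(w^2+\bar w^2\tau^2+\frac{2w\bar w\tau}{1+\mu}\Big).$$

**Counterexample.** At $\mu=1$ and $w=\tau=\frac12$, we get $\Sigma_1/\Sigma_2=28/25$, so the coarser estimator is worse. The pattern of partitionings is that of the counterexample of Liang and Jordan. However, the values printed in their revised version, $\Sigma_1\approx2.36$ and $\Sigma_2\approx3.15$, do not reverse the ordering.

**Optimality in Theorem 1 and Corollary 2.** Given $0\le\beta_1\le\beta_2<\pi/2$ with $\beta_2>0$, take $w=\cos^2\beta_2$ and $\tau=\tan(\beta_2-\beta_1)/\tan\beta_2$. Then

$$\frac{V_2}{\Gamma_2}=\cos^2\beta_2,\qquad\frac{\Gamma_2}{\Gamma_1}=\cos^2(\beta_2-\beta_1),\qquad\lim_{\mu\to0}\frac{V_1}{\Gamma_1}=\cos^2\beta_1.$$

So (4) and (5) become equalities in the limit. If $\alpha_1,\alpha_2>0$, take $\beta_2=\alpha_2$ and $\beta_1<\alpha$. The hypotheses of Theorem 1 then hold for small $\mu$, and letting $\beta_1\uparrow\alpha$ yields $\rho$. If $\alpha_1\alpha_2=0$, then $\rho=1$, which two identical one-component estimators attain.

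**Optimality in Theorem 3.** For $w=1$, use two identical one-component estimators, noting that $N(\epsilon,\delta)$ is unbounded.

Now let $w<1$, $\tau\in(0,1)$ and $\theta>0$, and write $\omega(s)=s\log s-s+1$. Estimator 2 coincides with the estimator that uses $r_a$ alone. By (2), as $\mu\to0$,

$$J_{r_a}(\theta)=\tfrac\mu4\big[\omega(e^\theta)+\omega(e^{-\theta})\big]+O(\mu^2).$$

Define $q$ by multiplying the mass of $(x,0)$ by $s_x$ and renormalizing, where $s_x>0$ solves

$$w\,\frac{s_x-e^{x\theta}}{1+\mu e^{x\theta}}+\bar w\tau\,\frac{s_x-e^{x\tau\theta}}{1+\mu e^{x\tau\theta}}=0.$$

The left side is proportional to the contribution of input $x$ to $\mathbb E_q\dot m_\theta$ for estimator 1. That expectation therefore vanishes. As $\mu\to0$,

$$s_x\to\frac{we^{x\theta}+\bar w\tau e^{x\tau\theta}}{w+\bar w\tau},\qquad\mathrm{KL}(q\|p^*)=\tfrac\mu4\big[\omega(s_1)+\omega(s_{-1})\big]+O(\mu^2).$$

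Let $\mu\to0$ and then $\theta\to\infty$. The ratio $\mathrm{KL}(q\|p^*)/J_{r_a}(\theta)$ tends to $w/(w+\bar w\tau)$, which tends to $w$ as $\tau\uparrow1$.

Given $\kappa<1/w$, we can therefore fix the parameters, and a $\theta'$ slightly below $\theta$, so that $\kappa\,\mathrm{KL}(q\|p^*)<J_{r_a}(\theta')$. Take $\epsilon=\epsilon_0=\ell(\theta')$. Both the excess log-loss and $J_{r_a}$ are even. Proposition 2 and Lemma 3 then give, as $\delta\to0$,

$$N_2(\epsilon,\delta)\sim\frac{\log(1/\delta)}{J_{r_a}(\theta')},\qquad N_1(\epsilon,\delta)\ge(1-o(1))\frac{\log(1/\delta)}{\mathrm{KL}(q\|p^*)}.$$

Hence (7) fails for every $n_0$. □

### 4.2. Arbitrary Block Designs

We now prove the lower bound in Theorem 2(2). We specify a model by listing finitely many outcomes with their unnormalized masses and features. On a finite space, $\Gamma$ and $V$ are continuous in $(p^*,\phi)$ even where masses vanish, because conditional means are bounded by $\max|\phi|$. We may therefore restore full support by a small perturbation, and discard outcomes whose masses tend to zero.

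**A path on which estimator 2 is efficient.** Let $B_1,\dots,B_L$ be the blocks of $P_2$. Let $z_0=(0,\dots,0)$, and obtain $z_j$ from $z_{j-1}$ by writing the symbol $j$ on all of $B_j$. For $i<j$, the outcomes $z_i$ and $z_j$ differ exactly on $B_{i+1}\cup\dots\cup B_j$. In particular, $z_0$ and $z_L$ differ exactly on $W$. Since no block contains another, the only path outcomes that share a cell of $B_j$ are $z_{j-1}$ and $z_j$.

Write $p_j=p^*(z_j)$. We choose the feature as the voltage along resistors in series (see Doyle & Snell, 1984). Set

$$c_j=P_2(B_j)\frac{p_{j-1}p_j}{p_{j-1}+p_j},\qquad f=\Big(\sum_{j=1}^Lc_j^{-1}\Big)^{-1},\qquad\phi(z_j)=f\sum_{i=1}^jc_i^{-1}.$$

Then $\phi$ increases from $0$ to $1$ along the path. The block $B_j$ contributes $f$ to $p_jU_2(z_j)$ and $-f$ to $p_{j-1}U_2(z_{j-1})$. These contributions cancel at interior points.

Suppose every outcome off the path is alone in each of its cells under $P_2$. Then $\Gamma_2=\mathbb E(U_2\phi)=f$ and $V_2=f^2(p_0^{-1}+p_L^{-1})$, so

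$$\Sigma_2=p_0^{-1}+p_L^{-1}.\tag{9}$$

This holds however small the interior masses are. We give each interior outcome mass $\eta$.

For a block $D$ of $P_1$, let $z_D$ be obtained from $z_0$ by writing on $D$ a symbol used nowhere else. This outcome can share a cell of a block $B$ with another outcome only if $D\subset B$.

**The case $w>0$.** Give $z_0$ mass $\mu$ and $z_L$ mass $1$. For each block $D\not\supset W$ of $P_1$, add $z_D$ with mass $1$ and feature $\tau$. Such a $D$ is not contained in $W$, since it would then lie inside another block of $P_1$. So (9) applies.

Let $\eta\to0$, which removes the interior of the path from the calculation for estimator 1. A block of $P_1$ that contains $W$ now has the single nontrivial cell $\{z_0,z_L\}$. Any other block $D$ has the single nontrivial cell $\{z_0,z_D\}$. Thus $U_1(z_0)=-(w+\bar w\tau)/(1+\mu)$, and $U_1=O(\mu)$ elsewhere. If $M$ is the total mass, then as $\mu\to0$,

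$$\Gamma_1\sim\frac\mu M(w+\bar w\tau^2),\qquad V_1\sim\frac\mu M(w+\bar w\tau)^2,\qquad\Sigma_2\sim\frac M\mu.$$

With $\tau=\sqrt w/(1+\sqrt w)$, we obtain

$$\frac{\Sigma_1}{\Sigma_2}\to\Big(\frac{w+\bar w\tau}{w+\bar w\tau^2}\Big)^2=\tfrac14\big(1+w^{-1/2}\big)^2.$$

**The case $w=0$.** Give both endpoints mass $1$. By (9), $\Sigma_2\to4$ as $\eta\to0$. No cell of $P_1$ contains both endpoints, so $\Gamma_1=O(\eta)$. Suppose $|U_1|$ stays bounded away from zero at some outcome of mass $\eta$. Then $V_1$ is at least of order $\eta$, and $\Sigma_1\to\infty$. The first two cases below produce such an outcome.

(i) *Some block $D$ of $P_1$ lies in no $B_j$.* Add $z_D$ with mass $\eta$ and feature $2$. This preserves (9) and the bound on $\Gamma_1$. Every component score at $z_D$ is nonnegative, because $z_D$ has the largest feature. Its cell under $D$ contains $z_0$, so $U_1(z_D)\ge(2-o(1))P_1(D)$.

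If (i) does not hold, every block of $P_1$ lies in some $B_j$, and it links two path outcomes only if it equals $B_j$. Put $\lambda_j=P_1(B_j)/P_2(B_j)$. At interior points,

$$p_jU_1(z_j)=f(\lambda_j-\lambda_{j+1}).$$

(ii) *The $\lambda_j$ are not all equal.* Then $L\ge2$, so $f$ has order $\eta$. The display supplies the required outcome.

(iii) *The $\lambda_j$ are all zero.* Keep $\eta$ fixed. Add two outcomes of mass $\eta'$, made entirely of new symbols, that differ exactly on one block of $P_1$. Give them features $0$ and $1$. As $\eta'\to0$, $\Sigma_2$ has a finite limit by continuity, while $\Gamma_1$ and $V_1$ both have order $\eta'$. Again $\Sigma_1\to\infty$.

It remains to consider $\lambda_j$ that are all equal and positive. Then $P_1$ uses every $B_j$, so it can use no proper subset of one. This forces $P_1=P_2$, which was excluded. The proof of Theorem 2 is complete. □

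## 5. Discussion and Extensions

Worst-case efficiency has a long history in least squares. The constant in Corollary 2 is the Kantorovich constant familiar from that literature (see Bloomfield & Watson, 1975), and Bryan et al. (2024) characterize the fixed weights that always improve on ordinary least squares. Here the constraint has a different origin: nesting makes one influence function an orthogonal projection of the other before components are averaged.

Koehler et al. (2023) showed that low-probability bottlenecks can make local estimators inefficient. The case $w=0$ uses that mechanism, while (9) tunes the feature so that one chosen estimator escapes it.

The variance bounds use only the quantities in Table 1. They therefore hold in any smooth well-specified model in which the sandwich formula is valid, with $\phi$ replaced by the score. The tail results use concavity and are specific to exponential families.

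Several questions remain. We assume a well-specified model, as does the theorem we extend. The constant $n_0$ depends on the model and is not explicit. The factor $1/w$ is optimal for each $w$, but we have not shown it to be optimal for each pair of designs. Finally, (6) remains valid for binary variables and for designs in which one block contains another, but we have not determined the exact worst case in those settings.

## 6. Conclusion

We have compared composite likelihood estimators without requiring either to have a single component. For block designs, the worst-case variance ratio is an explicit function of one weight. The same weight controls sample complexity at all accuracies and confidence levels. In particular, the ranking of generative, discriminative and pseudolikelihood estimators holds in the tails as well as in the Gaussian limit.
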